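# On eventual non-negativity for systems of weighted sums of matrix powers: a dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether $A^n\ge0$ for all large $n$ can be decided in polynomial time. The same question for $A^n+B^n$ is equivalent to ultimate non-negativity of linear recurrences, whose decidability is open. We show that nothing lies between these two cases. Fix any finite system of non-strict inequalities $\sum_l w_lA_l^n\ge0$ with rational weights, and ask whether given rational matrices satisfy it for all large $n$. Our main result is that this problem is either in polynomial time or polynomial-time equivalent to ultimate non-negativity. In the first case the real matrices that eventually satisfy the system form a semialgebraic set in every dimension, and in the second case they do not. Our second result identifies the case when the weights of each inequality have non-negative sum: the criterion is a closure property of a polyhedral cone under coordinatewise products. Our third result is that for arbitrary systems it is undecidable which case occurs.

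## 1 Introduction

Many questions about the long run of a linear dynamical system concern the signs of entries of large matrix powers. For one prescribed entry, this is the ultimate non-negativity problem for linear recurrence sequences, written $\mathsf{UNN_{LRS}}$ and often called Ultimate Positivity. It is $\mathsf{coNP}$-hard, and an algorithm for it would settle open questions in Diophantine approximation [14, 15].

Akshay, Chakraborty and Pal [1] asked when all entries of a weighted sum $\sum_l w_lA_l^n$ are eventually non-negative. They proved that this problem reduces to $\mathsf{UNN_{LRS}}$, and that it is as hard as $\mathsf{UNN_{LRS}}$ already for $A^n+B^n$. They left open the case of one matrix. D'Costa, Ouaknine and Worrell [8] proved that case decidable, and D'Costa [7] placed it in $\mathsf{PTIME}$.

These results suggest that the number of matrices governs the difficulty, but it does not. Each of the eventual inequalities $A^n+B^n\ge0$ and $A^n-B^n\ge0$ is as hard as $\mathsf{UNN_{LRS}}$, yet we shall see that their conjunction is in $\mathsf{PTIME}$. Likewise, the condition $A^n\ge qB^n\ge0$ is in $\mathsf{PTIME}$ for every rational $q\ge1$, and is as hard as $\mathsf{UNN_{LRS}}$ for every rational $0<q<1$.

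We therefore study all such problems together. A *system* is a finite set $W\subseteq\mathbb Q^m$ of weight vectors. Each fixed system defines the following problem $\mathsf{ENN}(W)$, in which the dimension $k$ is part of the input.

***Given $A_1,\dots,A_m\in\mathbb Q^{k\times k}$, is $\sum_{l=1}^m w_lA_l^n$ entrywise non-negative for every $w\in W$ and all sufficiently large $n$?***

Our contributions are as follows.

1. We prove a dichotomy for every system $W$ (Theorem 1). Either $W$ is *tame* and $\mathsf{ENN}(W)$ is in $\mathsf{PTIME}$, or $W$ is *wild* and $\mathsf{ENN}(W)$ is polynomial-time equivalent to $\mathsf{UNN_{LRS}}$. No assumption is made on eigenvalues or Jordan blocks.
2. The same division determines when an algebraic characterization exists, a possibility raised in [1]. The real yes-instances form a semialgebraic set in every dimension if and only if $W$ is tame. This separation is unconditional.
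3. We give a decidable criterion for tameness when every $w\in W$ has non-negative sum (Theorem 3). We also classify every single weighted sum, both for arbitrary matrices and for eventually non-negative ones (Corollary 1).
4. We show that tameness of arbitrary systems is undecidable (Theorem 4). So the algorithm or the hardness reduction exists for each $W$, but one cannot compute from $W$ which case applies.

### 1.1 Potential applications

**Multi-modal systems with an uncertain prior.** In [1], a system picks mode $l$ with probability $p_l$ and keeps it, so that its expected evolution is $\sum_l p_lA_l^n$. Suppose that $p$ is only known to lie in a fixed rational polytope. Eventual non-negativity for all such $p$ is $\mathsf{ENN}(W)$, where $W$ is the set of vertices. This problem is in $\mathsf{PTIME}$ if the polytope is a face of the probability simplex, and is equivalent to $\mathsf{UNN_{LRS}}$ otherwise (Corollary 2).

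**Comparing networks.** Let non-negative matrices $A,B_1,\dots,B_s$ describe flows on a common set of nodes, with $s$ fixed. One can decide in polynomial time whether $A^n\ge B_1^n+\dots+B_s^n$ for all large $n$, even when the leading terms of the two sides cancel.

**Parameter synthesis.** For a fixed tame system, our characterization is a first-order formula over the reals. One can therefore decide whether a given semialgebraic family of matrices contains a yes-instance.

### 1.2 Other related work

The closest results are those of [1], [8] and [7]. In our notation, [1] proves hardness for $W=\{(1,1)\}$, and [8, 7] treat $W=\{(1)\}$. The algorithms of [8, 7] rely on products of non-negative matrices being non-negative (see also [9]). A tame system need not have this property, and Section 4 replaces it by a deformation argument. From [7] we take the idea of testing a bounded number of residue classes, and the method for evaluating sums over torsion classes of eigenvalues (Lemma 9).

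Ultimate non-negativity is decidable for simple recurrences [15], and this underlies the results of [1] on diagonalizable matrices. Splitting a matrix into a rotation and a scaling is a standard technique (see [10]). The use of extreme rays in Lemma 7 follows the Perron–Frobenius theory of polyhedral cones [2]. Lemma 6 is in the spirit of Lind's realization of Perron numbers [12]. The encoding of equations by idempotents in Section 5.2 is familiar from synchronous games [11]. The form of our main theorem is modelled on Schaefer's dichotomy for satisfiability [16].

## 2 Preliminaries

A *linear recurrence sequence* (LRS) has the form $u_n=aC^ne$, where $a$ is a row vector, $C$ is a companion matrix and $e$ is a unit column vector. The problem $\mathsf{UNN_{LRS}}$ asks whether a rational LRS satisfies $u_n\ge0$ eventually. Throughout, *eventually* means for all sufficiently large $n$.

A *non-negative realization* of a sequence is an expression $aM^na'$ in which the row $a$, the matrix $M$ and the column $a'$ are all non-negative. We use two classical results.

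- **Soittola's theorem** [18; 3, Chapter 8]. Let $\mathbb F$ be a subfield of $\mathbb R$. An LRS over $\mathbb F$ with non-negative terms and a unique characteristic root of maximal modulus, possibly repeated, has a non-negative realization over $\mathbb F$.
- **The Tarski–Seidenberg theorem** [4]. First-order definable subsets of $\mathbb R^d$ are semialgebraic. A non-empty set definable with rational coefficients contains a real algebraic point.

**Tuples and tests.** A *tuple* $X=(X_1,\dots,X_m)$ consists of real matrices of a common size. Sums, products and direct sums of tuples are taken componentwise. The eigenvalues of a tuple are those of its components. Its *entry* at $(i,j)$ is the vector $(X_l[i,j])_l\in\mathbb R^m$.

Write $w\cdot X=\sum_l w_lX_l$. We call $X$ *feasible* if $w\cdot X\ge0$ for all $w\in W$. Equivalently, all entries of $X$ lie in the cone
$$K=\{x\in\mathbb R^m: w\cdot x\ge0\text{ for all }w\in W\}.$$
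A *test* is a linear functional $\tau(X)=(w\cdot X)[i,j]$ with $w\in W$. An *instance* is a tuple $\mathbf A$ of real $k\times k$ matrices. It is a *yes-instance* if $\mathbf A^n$ is eventually feasible.

**Spectral decomposition.** For a non-zero eigenvalue $\lambda$ of $\mathbf A$, let $\Pi_\lambda$ be the tuple of complex spectral projectors for $\lambda$. Put $U=\sum_\lambda\Pi_\lambda$ and
$$\mathcal A=\{p(\mathbf A)U:p\in\mathbb R[x]\}.$$
This is a commutative algebra with unit $U$. (It is zero if $\mathbf A$ is nilpotent.) Since $\mathbf AU$ is invertible in $\mathcal A$, any $mk$ consecutive powers $\mathbf A^n$ with $n\ge k$ span $\mathcal A$.

There is a unique nilpotent $N\in\mathcal A$ with $\mathbf AU=\sum_\lambda\lambda\Pi_\lambda\exp(N)$. The tuples
$$P_\rho=\sum_{|\lambda|=\rho}\Pi_\lambda,\qquad E=\sum_\lambda\frac{\lambda}{|\lambda|}\Pi_\lambda,\qquad H=\sum_\rho\rho P_\rho\exp(N)$$
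lie in $\mathcal A$, and $\mathbf A^n=E^nH^n$ for $n\ge k$.

The closure $\Gamma$ of $\{E^n:n\ge1\}$ is a compact abelian Lie group with identity $U$. Its connected components are the finitely many cosets of a torus $\Gamma_0$. Every non-empty open subset of $\Gamma$ contains $E^n$ for infinitely many $n$.

**Leading coefficients.** A tuple $B$ is *non-oscillating* if all its eigenvalues are real and non-negative. For $n\ge k$ it has a finite expansion
$$B^n=\sum_{\rho>0,\ b\ge0}\rho^nn^bB_{\rho,b}.$$
For example, $H$ is non-oscillating and $H_{\rho,b}=P_\rho N^b/b!$. We order the indices $(\rho,b)$ lexicographically. A linear function of $B^n$ is either eventually zero, or eventually has the sign of its non-zero coefficient of largest index.

Let $\tau$ be a test and $C$ a union of components of $\Gamma$. The *leading index* of $(\tau,C,B)$ is the largest $(\rho,b)$ for which $z\mapsto\tau(zB_{\rho,b})$ is not identically zero on $C$. This linear function is the *leading coefficient*. If there is no such index, the triple is *null*. We call the triple *steady* if it is null or its leading coefficient is a positive constant on $C$.

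**Lemma 1.** *In each fixed dimension, $E$ and $H$ are first-order definable from $\mathbf A$ with rational coefficients. The same holds for the property that $B$ is non-oscillating and, for such $B$, for the eventual sign of $\tau(GB^nG')$ as a function of the tuples $B,G,G'$.*

*Proof.* There are at most $mk$ eigenvalues. They, the projectors and $N$ are determined by the polynomial conditions defining the Jordan decomposition. The eventual sign is determined by the signs of the finitely many numbers $\tau(GB_{\rho,b}G')$. ∎

**Lemma 2.** *If $\mathbf A$ is a yes-instance, then the leading coefficient $c$ of any non-null triple $(\tau,C,H)$ is non-negative on $C$. Its mean over $C$, with respect to Haar measure, is positive.*

*Proof.* For those $n$ with $E^n\in C$ we have $\tau(\mathbf A^n)=\rho^nn^b(c(E^n)+o(1))$. If $c$ took a negative value on $C$, infinitely many of these terms would be negative. So $c\ge0$. Its mean is positive because $c$ is continuous and not identically zero. ∎

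**Tame and wild systems.** Some inequalities can hold eventually only as equations. For instance, $-A^n\ge0$ holds eventually only if $A$ is nilpotent.

Call $w\in W$ *forced* if $w\cdot\mathbf A^n=0$ eventually for every real yes-instance $\mathbf A$ of every dimension. Let $W_0$ be the set of forced vectors. An instance is *admissible* if $w\cdot X=0$ for all $w\in W_0$ and $X\in\mathcal A$. Every yes-instance is admissible.

**Definition 1.** A *witness* for $W$ is a triple $(B,G,G')$ of square tuples of the same dimension, with $B$ non-oscillating, such that eventually:

1. $B^n$, $GB^n$ and $B^nG'$ are feasible;
2. $w\cdot(GB^nG')=0$ for all $w\in W_0$;
3. $GB^nG'$ is not feasible.

The system $W$ is *wild* if it has a witness, and *tame* otherwise.

**Theorem 1 (Dichotomy).** *Let $W\subseteq\mathbb Q^m$ be finite.*

1. *If $W$ is wild, then $\mathsf{ENN}(W)$ and $\mathsf{UNN_{LRS}}$ reduce to each other in polynomial time. In some dimension, the set of real yes-instances is not semialgebraic.*
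2. *If $W$ is tame, then $\mathsf{ENN}(W)$ is in $\mathsf{PTIME}$. In every dimension, the set of real yes-instances is semialgebraic.*

We prove the two parts in Sections 3 and 4.

## 3 Hardness for wild systems

Fix a wild system $W$. We construct instances in which every entry but one eventually lies in $K$. The remaining entry will lie in $K$ exactly when a given recurrence is non-negative.

A *network* is a triple $(\alpha,B,\gamma)$ of tuples of rows, square matrices and columns such that $B^n$, $\alpha B^n$ and $B^n\gamma$ are eventually feasible. Its *output* is the sequence $v(n)=\alpha B^n\gamma\in\mathbb R^m$.

**Lemma 3.** *Outputs of networks are closed under addition, and under multiplication by scalar sequences that have non-negative realizations. For a network with output $v$, the instance*
$$T=\begin{bmatrix}0&\alpha&0\\0&B&\gamma\\0&0&0\end{bmatrix}$$
*is a yes-instance if and only if $v(n)\in K$ eventually.*

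*Proof.* The direct sum of two networks adds their outputs. To multiply by $aM^na'$, use the Kronecker products $(\alpha_l\otimes a,\ B_l\otimes M,\ \gamma_l\otimes a')$. These form a network, since a Kronecker product with a non-negative matrix preserves feasibility. Finally, for $n\ge2$,
$$T^n=\begin{bmatrix}0&\alpha B^{n-1}&v(n-2)\\0&B^n&B^{n-1}\gamma\\0&0&0\end{bmatrix}.\qquad∎$$

**Lemma 4.** *There is a real algebraic network, with non-oscillating middle tuple, whose output $x(n)$ eventually satisfies $w\cdot x(n)=0$ for $w\in W_0$ and $w\cdot x(n)>0$ for $w\in W\setminus W_0$.*

*Proof.* Let $w\in W\setminus W_0$. Choose a yes-instance $\mathbf A$ for which $w\cdot\mathbf A^n$ is not eventually zero. Let $Q\in\mathcal A$ be the mean of the elements of $\Gamma$. It is idempotent, so $F_w=QH$ is non-oscillating and $F_w^n=QH^n$.

The coefficient of $\rho^nn^b$ in $\tau(F_w^n)$ is the mean of $\tau(zH_{\rho,b})$ over $z\in\Gamma$. Hence $\tau(F_w^n)$ vanishes if $(\tau,\Gamma,H)$ is null, and is eventually positive otherwise, by Lemma 2. So $F_w$ is a non-oscillating yes-instance with $w\cdot F_w^n\ne0$ eventually. By Lemma 1 and Tarski–Seidenberg, we may replace it by a real algebraic tuple with these properties.

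Let $F$ be the direct sum of the $F_w$, and let $\alpha$ and $\gamma$ consist of all-ones vectors. Then $(\alpha,F,\gamma)$ is a network. Its output is the sum of the entries of $F^n$, which has the required signs. ∎

**Lemma 5.** *There is a real number field $\mathbb F$, depending only on $W$, and a map from real LRS $u$ to instances $T_u$, such that $T_u$ is a yes-instance if and only if $u_n\ge0$ eventually. The map is semialgebraic on LRS of each fixed order. For rational $u$, the instance $T_u$ has entries in $\mathbb F$ and is computable in polynomial time.*

*Proof.* By Lemma 1 there is a real algebraic witness $(B,G,G')$. Each test of $GB^nG'$ has an eventually constant sign. Hence some fixed entry $y(n)=(GB^nG')[i,j]$ is eventually outside $K$. This sequence is the output of the network formed by row $i$ of $G$, the tuple $B$, and column $j$ of $G'$. Eventually $w\cdot y(n)=0$ for all $w\in W_0$.

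Take $x(n)$ from Lemma 4, and let $\mathbb F$ be generated by the entries of the two networks. For $w\in W\setminus W_0$ and large $n$, put
$$\theta_w(n)=\frac{-\,w\cdot y(n)}{w\cdot x(n)}.$$
Numerators and denominators are exponential polynomials with positive bases. Any two of these ratios are therefore eventually comparable. Choose $w^*$ whose ratio is eventually largest, and put
$$p(n)=w^*\cdot x(n),\qquad q(n)=-\,w^*\cdot y(n).$$
Both are eventually positive, the second because $y(n)\notin K$. Their non-zero characteristic roots are positive reals. Replace finitely many initial terms by $0$. By Soittola's theorem, both sequences then have non-negative realizations over $\mathbb F$. Everything so far depends only on $W$.

Now let $u_n=aC^ne$. Split $a=a^+-a^-$ and $C=C^+-C^-$ into positive and negative parts, and put
$$M=\begin{bmatrix}C^+&C^-\\C^-&C^+\end{bmatrix},\quad g(n)=(a^+,a^-)M^n\binom e0,\quad h(n)=(a^-,a^+)M^n\binom e0 .$$
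The matrix $M^n$ has the same block pattern as $M$, and its two distinct blocks differ by $C^n$. Thus $u_n=g(n)-h(n)$. By Lemma 3,
$$v(n)=g(n)q(n)\,x(n)+h(n)p(n)\,y(n)$$
is the output of a network. Let $T_u$ be the associated instance.

Let $n$ be large. For $w\in W_0$ we have $w\cdot v(n)=0$. For $w\in W\setminus W_0$ we have $p(n)\theta_w(n)\le q(n)$, and so
$$w\cdot v(n)=\big(w\cdot x(n)\big)\big(g(n)q(n)-h(n)p(n)\theta_w(n)\big)\ \ge\ \big(w\cdot x(n)\big)\,q(n)\,u_n .$$
Equality holds for $w=w^*$. Hence $v(n)\in K$ if and only if $u_n\ge0$.

The construction uses only positive and negative parts, direct sums, and Kronecker products with fixed matrices. This gives the remaining claims. ∎

It remains to remove the irrational entries.

**Lemma 6.** *For a fixed real number field $\mathbb F$, an instance over $\mathbb F$ can be transformed in polynomial time into a rational instance with the same answer.*

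*Proof.* Let $d=[\mathbb F:\mathbb Q]$, and let $R:\mathbb F\to\mathbb Q^{d\times d}$ be the regular representation. Then $R(t)=\sum_\sigma\sigma(t)J_\sigma$, where $\sigma$ ranges over the complex embeddings of $\mathbb F$ and the $J_\sigma$ are idempotents of rank one.

The real idempotent $J_{\rm id}$ is similar over $\mathbb R$ to the matrix with all entries $1/d$. Since $GL_d(\mathbb Q)$ is dense in $GL_d(\mathbb R)$, a rational change of basis makes $J_{\rm id}$ entrywise positive. Since $\mathbb F$ is dense in $\mathbb F\otimes\mathbb R$, we can also fix a positive $\eta_0\in\mathbb F$ with $|\sigma(\eta_0)|\le\eta_0/2$ for all $\sigma\ne{\rm id}$.

Let $T$ be an instance of dimension $k$ over $\mathbb F$. After scaling by positive integers, assume that $W\subseteq\mathbb Z^m$ and that all matrix entries of $T$ are algebraic integers. Compute an integer $\Delta\ge1$ bounding the moduli of their conjugates. Let $\omega\ge1$ bound $\|w\|_1$ on $W$.

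For a test $\tau$, the number $t=\tau(T^n)$ is an algebraic integer whose conjugates have modulus at most $\omega(k\Delta)^n$. If $t\ne0$, its norm has modulus at least $1$, so
$$|\sigma(t)/t|\le\omega^d(k\Delta)^{dn}.$$
Let $\eta=\eta_0^s$ with $s=\lceil\log_2(2(k\Delta)^d)\rceil$. For $t\ne0$ we obtain
$$R(\eta^nt)=\eta^nt\,\big(J_{\rm id}+O(2^{-n})\big).$$
For large $n$, all entries of $R(\eta^nt)$ therefore have the sign of $t$. This is also true if $t=0$.

Form $\mathbf A$ by applying $R$ to every matrix entry of $\eta T$. Since $R$ is a homomorphism of $\mathbb Q$-algebras, the blocks of the matrices $w\cdot\mathbf A^n$ are exactly the matrices $R(\eta^n\tau(T^n))$. Hence $\mathbf A$ and $T$ have the same answer. ∎

*Proof of Theorem 1(1).* Lemmas 5 and 6 reduce $\mathsf{UNN_{LRS}}$ to $\mathsf{ENN}(W)$. For the converse we follow [1]. The $|W|k^2$ sequences $\tau(\mathbf A^{n+k})$ satisfy a common recurrence of order at most $mk$. Their interleaving is an LRS of polynomial size, which is eventually non-negative exactly when all of them are.

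For the last claim, consider $u_n=t+\cos n\vartheta$. Its recurrence of order three and its initial values are polynomial in $t$ and $s=\cos\vartheta$. Suppose that the yes-instances were semialgebraic in the dimension of $T_u$. Then the set
$$\{s\in[-1,1]:\text{ for some }t<1,\ t+\cos n\vartheta\ge0\text{ eventually}\}$$
would be semialgebraic. But $s$ belongs to it exactly when $e^{i\vartheta}$ is a root of unity of odd order. The set is thus countably infinite, which is impossible for a semialgebraic set. ∎

## 4 Upper bounds for tame systems

For a tame system, the varying rotation $E^n$ can be replaced by the two fixed rotations $U$ and $E$.

**Theorem 2.** *Let $W$ be tame. For a real instance $\mathbf A$, the following are equivalent.*

- *(a) $\mathbf A$ is a yes-instance.*
- *(b) $\mathbf A$ is admissible, and $H^n$ and $EH^n$ are eventually feasible.*
- *(c) $\mathbf A$ is admissible, and $(\tau,\Gamma_0,H)$ and $(\tau,E\Gamma_0,H)$ are steady for every test $\tau$.*

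The proof has two parts. The first shows that tameness prevents leading coefficients from oscillating.

**Lemma 7.** *Let $W$ be tame and $\mathbf A$ admissible. Let $B\in\mathcal A$ be non-oscillating, with $B^n$ and $EB^n$ eventually feasible. Then $(\tau,C,B)$ is steady for every test $\tau$ and every component $C$ of $\Gamma$.*

*Proof.* Consider the convex cone
$$S=\{G\in\mathcal A: GB^n\text{ is eventually feasible}\}.$$
We claim that $S$ is closed under products. Let $G,G'\in S$. The tuple $GB^nG'$ lies in $\mathcal A$, so condition 2 of Definition 1 holds by admissibility. Each test of this tuple has an eventually constant sign. If $GG'\notin S$, then $(B,G,G')$ would therefore be a witness. This proves the claim. In particular, $S$ contains every positive power of $E$.

Let $Y$ be the linear span of $C$, and let $Z$ be the closure of $S\cap Y$. Membership in $S$ depends only on the signs of the finitely many linear functions $G\mapsto\tau'(GB_{\rho,b})$, where $\tau'$ is a test. So $Z$ is a finite union of polyhedral cones. Being convex, it is a polyhedral cone.

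The powers of $E$ that lie in $C$ are dense in $C$. Hence $C\subseteq Z$, and $Z$ spans $Y$. Multiplication by a power of $E$ that lies in $\Gamma_0$ preserves both $S$ and $Y$. By density, the group $\Gamma_0$ acts on $Z$ by linear automorphisms.

The dual cone $Z^*\subseteq Y^*$ is polyhedral and contains no line. It is thus generated by finitely many extreme rays, which $\Gamma_0$ permutes. Since $\Gamma_0$ is connected, it preserves each ray. Since it is compact, it fixes each ray pointwise. Every functional in $Z^*$ is consequently $\Gamma_0$-invariant, and so is constant on $C$.

Suppose that $(\tau,C,B)$ is not null, and let $c$ be its leading coefficient. All coefficients of larger index vanish on $C$, and hence on $Y$. It follows that $c\ge0$ on $S\cap Y$, so $c\in Z^*$. Thus $c$ is a non-negative constant on $C$. By definition this constant is not zero. ∎

We cannot yet apply Lemma 7 to a yes-instance with $B=H$. For example, a test $n^b(1-\cos n\vartheta)-1$ may be eventually positive for Diophantine reasons, and it becomes $-1$ when the rotation is removed. The second part of the proof deforms $H$ so that lower-order terms do no harm, while any oscillation at one chosen modulus is kept.

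**Lemma 8.** *If $W$ is tame and $\mathbf A$ is a yes-instance, then $(\tau,C,H)$ is steady for every test $\tau$ and every component $C$ of $\Gamma$.*

*Proof.* Let $Q\in\mathcal A$ be the mean of the elements of $\Gamma_0$. It is idempotent. For a linear function $c$ and a point $z$ of a component $C$, the value $c(zQ)$ is the mean $\bar c$ of $c$ over $C$.

Fix the modulus $\rho_0$ of a non-zero eigenvalue, and define
$$B=\sum_{\rho\ge\rho_0}\rho P_\rho Q\exp(2N)+\rho_0P_{\rho_0}(U-Q)\exp(N).$$
The idempotents $P_\rho Q$ and $P_{\rho_0}(U-Q)$ annihilate one another and commute with $N$. So $B$ is a non-oscillating element of $\mathcal A$, and its powers can be computed term by term.

Fix $\tau$ and $C$, and write $c_{\rho,b}(z)=\tau(zH_{\rho,b})$. For $z\in C$,
$$\tau(zB_{\rho,b})=\begin{cases}2^b\,\bar c_{\rho,b}&\text{if }\rho>\rho_0,\\ c_{\rho,b}(z)+(2^b-1)\,\bar c_{\rho,b}&\text{if }\rho=\rho_0,\\0&\text{if }\rho<\rho_0.\end{cases}\tag{1}$$

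We claim that $\tau(zB^n)\ge0$ eventually, for each $z\in C$. This is clear if $(\tau,C,H)$ is null. Otherwise let $(\rho,b)$ be its leading index. The expression (1) vanishes at all larger indices. By Lemma 2, $c_{\rho,b}\ge0$ on $C$ and $\bar c_{\rho,b}>0$. There are three cases.

- If $\rho<\rho_0$, then all coefficients in (1) vanish.
- If $\rho>\rho_0$, or if $\rho=\rho_0$ and $b\ge1$, then the coefficient at $(\rho,b)$ is strictly positive.
- If $\rho=\rho_0$ and $b=0$, then no terms of smaller index remain. Hence $\tau(zB^n)=\rho_0^nc_{\rho_0,0}(z)\ge0$.

This proves the claim for all $\tau$ and $C$. Taking $z=U$ and $z=E$ shows that Lemma 7 applies to $B$.

Now let $(\tau,C,H)$ have leading index $(\rho_0,b)$. The function $c_{\rho_0,b}+(2^b-1)\bar c_{\rho_0,b}$ has positive mean, so by (1) it is the leading coefficient of $(\tau,C,B)$. Lemma 7 says that it is constant on $C$. Hence $c_{\rho_0,b}$ is constant on $C$, and equals its positive mean. Since $\rho_0$ was arbitrary, the lemma follows. ∎

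*Proof of Theorem 2.* Lemma 8 gives (a)⇒(c). Evaluating the leading coefficients at $U\in\Gamma_0$ and $E\in E\Gamma_0$ gives (c)⇒(b).

Assume (b), and apply Lemma 7 with $B=H$. Fix a test $\tau$ and a component $C$. Along the $n$ with $E^n\in C$, the sequence $\tau(\mathbf A^n)$ is eventually zero or has the form $\rho^nn^b(c+o(1))$ with $c>0$. There are finitely many tests and components, so (a) follows. ∎

Condition (c) can be checked by the method of D'Costa [7, Sections 4 and 6]. We recall the argument in the form that we need.

**Lemma 9.** *Given a rational instance, a test $\tau$ and $r\in\{0,1\}$, one can decide in polynomial time whether $(\tau,E^r\Gamma_0,H)$ is steady.*

*Proof.* For $n\ge k$ write $\tau(\mathbf A^n)=\sum_{\lambda,b}a_{\lambda,b}n^b\lambda^n$. Each $a_{\lambda,b}$ lies in $\mathbb Q(\lambda)$ and is computable in polynomial time by linear algebra in that field [5].

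Put $\lambda$ and $\mu$ in the same *torsion class* if $\lambda/\mu$ is a root of unity. Such a root has degree at most $(mk)^2$, and so has order at most $2(mk)^4$. The classes, and the order of their moduli, are therefore computable in polynomial time. For a class $\Lambda$ put
$$s_{\Lambda,b}=\sum_{\lambda\in\Lambda}\lambda^ra_{\lambda,b}.$$

Define characters $\chi_\lambda$ of $\Gamma$ by $z\Pi_\lambda=\chi_\lambda(z)\Pi_\lambda$. A character of $\Gamma$ is trivial on $\Gamma_0$ exactly when its value at $E$ is a root of unity. So two eigenvalues of equal modulus give the same character of $\Gamma_0$ exactly when they lie in the same class. The character $\chi_\Lambda$ of a class is trivial exactly when $\Lambda$ is closed under complex conjugation. For $z\in\Gamma_0$,
$$\tau(E^rzH_{\rho,b})=\rho^{-r}\sum_{\Lambda\text{ of modulus }\rho}s_{\Lambda,b}\,\chi_\Lambda(z).$$

Distinct characters are linearly independent. Hence the triple is null exactly when all $s_{\Lambda,b}$ vanish. Otherwise its leading index is the largest $(\rho,b)$ with a non-zero class sum. It is then steady exactly when only one class sum at this index is non-zero, its class is closed under conjugation, and the sum is positive.

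Galois automorphisms permute the torsion classes, and permute the sums $s_{\Lambda,b}$ accordingly. Each sum thus has degree at most $mk$. Its logarithmic height is polynomially bounded, since this holds for each of its at most $mk$ summands. By Liouville's inequality, a non-zero sum has modulus at least $2^{-\mathrm{poly}}$. Approximating the summands to polynomially many bits therefore decides whether the sum is zero, and finds its sign if it is real. ∎

**Algorithm 1** (for a fixed tame system $W$). The input is a rational instance $\mathbf A$ of dimension $k$.

1. Reject unless $w\cdot\mathbf A^n=0$ for all $w\in W_0$ and $k\le n<k+mk$.
2. For every test $\tau$ and $r\in\{0,1\}$, reject unless $(\tau,E^r\Gamma_0,H)$ is steady.
3. Accept.

*Proof of Theorem 1(2).* The finite set $W_0$ depends only on $W$ and is built into the algorithm. Step 1 checks admissibility. So Algorithm 1 is correct by Theorem 2(c), and it runs in polynomial time by Lemma 9.

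In each dimension, admissibility is given by the polynomial equations of Step 1. The rest of condition (b) of Theorem 2 is first-order definable by Lemma 1. Hence the real yes-instances form a semialgebraic set. ∎

*Remark.* The set of yes-instances depends only on the cone $K$. By Theorem 1, the same is true of tameness.

## 5 Deciding which case occurs

### 5.1 Special cases

Write $x\circ y$ for the coordinatewise product in $\mathbb R^m$. Let $K^{(2)}$ be the set of finite sums of products $x\circ y$ with $x,y\in K$. Consider the condition
$$K^{(2)}\cap\operatorname{span}K\subseteq K.\tag{2}$$
The cone $K^{(2)}$ is generated by the pairwise products of generators of $K$. So (2) is an inclusion of computable rational polyhedral cones, and is decidable.

**Theorem 3.** *Every system that satisfies (2) is tame. If $\sum_lw_l\ge0$ for all $w\in W$, then $W$ is tame if and only if (2) holds.*

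*Proof.* Let $W_1$ consist of those $w\in W$ that vanish on $K$. Then $W_1\subseteq W_0$, and the common kernel of $W_1$ is $\operatorname{span}K$.

Assume (2), and let $(B,G,G')$ satisfy conditions 1 and 2 of Definition 1. For large $n$, every entry of $GB^{2n}G'=(GB^n)(B^nG')$ lies in $K^{(2)}$ and in $\operatorname{span}K$. This tuple is therefore feasible, and condition 3 fails. So $W$ is tame.

Now assume that all weight sums are non-negative, which means $(1,\dots,1)\in K$. For $x\in K$, the tuple with components $\left[\begin{smallmatrix}0&x_l\\0&1\end{smallmatrix}\right]$ is idempotent and feasible. Every forced vector must thus vanish at $x$, so $W_0=W_1$.

If (2) fails, choose $x^{(i)},y^{(i)}\in K$ with
$$\sum_{i=1}^s x^{(i)}\circ y^{(i)}\in(\operatorname{span}K)\setminus K.$$
Let $B$ be the tuple of $s\times s$ identity matrices. Let $G$ have the entries $x^{(i)}$ in its first row, and let $G'$ have the entries $y^{(i)}$ in its first column, with zeros elsewhere. Then $(B,G,G')$ is a witness. ∎

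For example, the cone $|x_2|\le x_1$ is closed under products. So the conjunction of $A^n+B^n\ge0$ and $A^n-B^n\ge0$ is tame.

For a single weighted sum, no assumption on the sum of the weights is needed. Let $e_1,\dots,e_m$ be the unit vectors. Adding them to a system requires each matrix to be eventually non-negative.

**Corollary 1.** *Let $w\in\mathbb Q^m$ have no zero coordinate.*

1. *The system $\{w\}$ is tame if and only if $m=1$ or all weights are negative.*
2. *The system $\{w,e_1,\dots,e_m\}$ is tame if and only if all weights have the same sign, or exactly one weight $p$ is positive and all the others are at most $-p$.*

*Proof.* Our witnesses have dimension one, and coordinates that are not shown are zero. In each of them, $B$ is a yes-instance with $w\cdot B^n>0$ eventually, and the coordinates shown are positive in $B$. So the only vectors that could be forced are the $e_l$ for coordinates not shown. Condition 2 of Definition 1 therefore holds.

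(1) If $m=1$ and $w>0$, then (2) holds. Suppose that all weights are negative. A yes-instance then has $\sum_l|w_l|\operatorname{tr}A_l^n\le0$ eventually. If it had a non-zero eigenvalue, this sum would be positive for all large $n$ with $E^n$ close to $U$. So every yes-instance is nilpotent. Hence $W_0=W$, and there is no witness.

In the remaining case we may assume $m\ge2$ and $w_1>0$. Then $B=(2,1)$, $G=(0,w_2)$, $G'=(1,-1)$ is a witness.

(2) If all weights have the same sign, then $K$ is the non-negative orthant or $\{0\}$, and (2) holds. In the other listed case, after reordering,
$$K=\Big\{x\ge0: x_1\ge\sum_{l\ge2}q_lx_l\Big\}\quad\text{with all }q_l\ge1.$$
For $x,y\in K$ we get $x_1y_1\ge\sum_{l\ge2}q_l^2x_ly_l\ge\sum_{l\ge2}q_lx_ly_l$. So (2) holds again.

Every other weight vector contains one of two patterns.

- It has weights $(p,-q)$ with $p>q>0$. Then $B=(1,1)$ and $G=G'=(q,p)$ form a witness.
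- It has weights $(p,p',-q)$ with $p,p',q>0$. Then $B=(1,2,1)$, $G=(q,0,p)$ and $G'=(0,1,1)$ form a witness. ∎

**Corollary 2.** *A non-empty system of probability vectors is tame if and only if its convex hull is a face of the probability simplex.*

*Proof.* The cone $K$ contains the non-negative orthant. By Theorem 3, tameness therefore means that $K$ is closed under products. In that case $x\circ e_l\in K$ for all $x\in K$ and all $l$, so $K$ is a product of copies of $\mathbb R$ and $[0,\infty)$. Conversely, such a product is closed under products. By duality, $K$ has this form exactly when $W$ generates the same cone as a set of unit vectors. ∎

### 5.2 Arbitrary systems

No decidable criterion can extend Theorem 3 to all systems.

**Theorem 4.** *It is undecidable whether a given finite set $W\subseteq\mathbb Q^m$, with $m$ part of the input, is tame.*

Let $\Sigma$ be a finite set of equations $\sum_{v\in V_j}\xi_v=b_j$ over $\mathbb Z/2\mathbb Z$, with each $V_j$ non-empty. An *operator solution* consists of matrices $X_v$ of a common positive size such that:

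- $X_v^2=I$ for all $v$;
- $X_v$ and $X_{v'}$ commute whenever $v$ and $v'$ occur in a common equation;
- $\prod_{v\in V_j}X_v=(-1)^{b_j}I$ for all $j$.

Slofstra [17] proved that it is undecidable whether $\Sigma$ has an operator solution by unitary matrices. He states this for perfect finite-dimensional strategies of the associated game. The equivalence with operator solutions is due to Cleve and Mittal [6].

If $\Sigma$ has any complex operator solution, then it has both a rational one and a unitary one. Indeed, the group generated by the $X_v$ and $-I$ is finitely generated and linear, so it is residually finite by Malcev's theorem [13]. Choose a finite quotient in which $-I$ has a non-trivial image $\zeta$. In the rational regular representation of this quotient, restrict to the $(-1)$-eigenspace of the central involution $\zeta$. This gives a rational solution that preserves an inner product.

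*Proof of Theorem 4.* Given $\Sigma$, introduce coordinates $x_0$ and $y$. Introduce also a coordinate $x_{j,a}$ for each equation $j$ and each assignment $a:V_j\to\{0,1\}$ that satisfies it. Let $W$ express the constraints
$$\sum_a x_{j,a}=x_0,\qquad \sum_{a(v)=1}x_{j,a}=\sum_{a'(v)=1}x_{j',a'},\qquad 0\le y\le2x_0,\tag{3}$$
for all $j,j'$ and all $v\in V_j\cap V_{j'}$. Each equation is written as two inequalities. We show that $W$ is wild if and only if $\Sigma$ has an operator solution.

Suppose that there is a solution, which we take to be rational. Let $B$ have the component $I$ at $x_0$ and at $y$, and the component
$$\prod_{v\in V_j}\frac{I+(-1)^{a(v)}X_v}{2}$$
at $x_{j,a}$. These products are the joint spectral projectors of the commuting involutions $X_v$, $v\in V_j$. The projectors of assignments that violate equation $j$ are zero. So $B$ is an idempotent tuple that satisfies (3). Both inequalities on $y$ evaluate to $I$ on $B$, so neither is forced.

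Let $G=G'$ have the component $2I$ at $y$, and $I$ elsewhere. Then $GB^n=B^nG'$ is feasible. The tuple $GB^nG'$ satisfies all equations in (3) and violates $y\le2x_0$. Thus $W$ is wild.

Suppose now that there is no solution, and let $\mathbf A$ be a yes-instance. The equations in (3) hold on all large powers of $\mathbf A$, hence on $\mathcal A$, and hence on the tuple of idempotents $U$.

For each $j$, the idempotents $U_{j,a}$ sum to the idempotent $U_0$. Taking traces shows that their ranks sum to the rank of $U_0$. So the range of $U_0$ is the direct sum of their ranges, and on this space they are the projectors of that decomposition. If $U_0\ne0$, the matrices
$$X_v=\sum_a(-1)^{a(v)}U_{j,a}\qquad(v\in V_j)$$
would restrict to an operator solution on this space; by (3), they do not depend on $j$. Therefore $U_0$ and all $U_{j,a}$ are zero.

It follows that all $x$-components of $\mathbf A$ are nilpotent. The constraint $0\le y\le2x_0$ then makes the $y$-component nilpotent as well. Hence $W_0=W$, and $W$ is tame. ∎

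## 6 Conclusion

Every fixed finite system of non-strict inequalities between rationally weighted sums of matrix powers falls into one of two classes. Either eventual feasibility has a semialgebraic characterization and a polynomial-time algorithm, or it is equivalent to ultimate non-negativity of linear recurrences and has no such characterization. The hardness theorem of [1] and the single-matrix algorithms of [8, 7] are instances of the two classes. When all weight sums are non-negative, the boundary is condition (2). In general it is not computable.

We have not settled the decidability of $\mathsf{UNN_{LRS}}$ itself. By Theorem 1, an algorithm for any one wild system would do so. Our results also do not cover strict inequalities, since the reduction in Section 3 relies on zero entries being feasible. A classification for eventual positivity remains open.
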